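\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dx}{\mathcal{D}_{\x}}
\newcommand{\dz}{\mathcal{D}_{\z}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Minimax Regret of Value-at-Risk Optimization\\ with Mat\'ern Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{value-at-risk} (VaR) of a black-box function $f(\x,\Z)$ is a quantile taken over a random environment $\Z$. Known regret bounds for maximizing it are of order $\sqrt{T\gamma_T}$ or larger, where $\gamma_T$ is the information gain in the joint variable $(\x,\z)$. This paper shows that they can be improved by a power of $T$. For the Mat\'ern-$\nu$ kernel, a bounded density of $\Z$, and a Lipschitz quantile function, we determine the minimax regret up to logarithmic factors for all $\nu$ and all dimensions $d_x,d_z$. It has three regimes, and it is polynomially smaller than $\sqrt{T\gamma_T}$ exactly when $\nu<d_z$. The Lipschitz condition holds automatically if the density is also bounded below on a cube and $2\nu+d_z>3$. The upper bound comes from a multilevel confidence bound of VaR that does not require learning $f$ uniformly.
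\end{abstract}

\section{Introduction}

Suppose that a decision $\x\in\mathbb{R}^{d_x}$ must be made before an \emph{environmental random variable} $\Z\in\mathbb{R}^{d_z}$ is realized, and that the reward $f(\x,\Z)$ is given by a costly black box. A risk-averse user may wish to maximize a lower quantile of this reward, its \emph{value-at-risk} (VaR). When a simulator is available, \emph{Bayesian optimization} (BO) can choose both $\x$ and $\z$ in each noisy query \citep{cakmak}. We ask how small the cumulative regret $R_T$ of $T$ such queries can be.

The first guarantee is due to \citet{nguyen}. For $f$ of bounded norm in a \emph{reproducing kernel Hilbert space} (RKHS), their V-UCB algorithm has regret $O(\gamma_T\sqrt T)$. Here $\gamma_T$ is the maximum information gain of the \emph{Gaussian process} (GP) model in dimension $d=d_x+d_z$. Bounds of the same form were later given for other risk measures \citep{nguyencvar,inatsu24}, and \citet{inatsu25} obtained expected regret of order $\sqrt{T\gamma_T}$ when $f$ is drawn from the GP. In the RKHS setting, the elimination method of \citet{li} attains $\widetilde O(\sqrt{T\gamma_T})$ for ordinary BO. It has been extended to worst-case objectives \citep{machen} and prospect-theoretic objectives \citep{dey}, and it extends to VaR as well (Proposition~\ref{prop:bench}). We therefore take $\sqrt{T\gamma_T}$ as the rate to beat. For ordinary BO, it is optimal up to logarithmic factors \citep{scarlett,mascarlett}.

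For the Mat\'ern-$\nu$ kernel on a cube, $\gamma_T\asymp T^{d/(2\nu+d)}$ \citep{janz}. The V-UCB bound is then sublinear only if $2\nu>d$, while $\sqrt{T\gamma_T}\asymp T^{1-\theta_1}$, where $\theta_1$ is the first of the exponents
\begin{equation}
\theta_1\triangleq\frac{\nu}{2\nu+d},\qquad
\theta_2\triangleq\frac{2\nu+d_z}{3(2\nu+d)},\qquad
\theta_3\triangleq\frac{2\nu+d+d_z}{2(2\nu+3d+d_z)}.
\end{equation}
In this paper, we prove that for bounded densities and Lipschitz quantile functions, the minimax regret is
\begin{equation}
\widetilde\Theta\big(T^{1-\theta_*}\big),\qquad
\theta_*\triangleq\begin{cases}\theta_1&\text{if }\nu\ge d_z,\\ \min\{\theta_2,\theta_3\}&\text{if }\nu<d_z.\end{cases}
\label{eq:rate}
\end{equation}
We have $\theta_*>\theta_1$ whenever $\nu<d_z$. For example, let $\nu=5/2$, $d_x=5$, $d_z=10$, and let $\Z$ be uniform. The V-UCB bound is vacuous, $\sqrt{T\gamma_T}\asymp T^{7/8}$, and the minimax regret is $\widetilde\Theta(T^{3/4})$. As $d_z\to\infty$ with $\nu,d_x$ fixed, $\theta_1\to0$ but $\theta_*\to1/4$. The result has three parts.

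\textbf{Firstly}, we construct a multilevel confidence bound of VaR and an algorithm that attains \eqref{eq:rate} when $\nu<d_z$ (Section~\ref{sec:upper}). \textbf{Secondly}, we prove matching lower bounds in all three regimes against arbitrary adaptive algorithms (Section~\ref{sec:lower}). \textbf{Lastly}, we show that the Lipschitz condition follows from the RKHS bound when the density of $\Z$ is bounded above and below and $2\nu+d_z>3$ (Lemma~\ref{lem:auto}). In that case, the improvement needs no assumption on $f$ beyond that of \citet{nguyen}.

Several of our tools come from other fields. Multilevel Monte Carlo for integrals depending on a parameter goes back to \citet{hs}. Allocating its samples according to a pilot estimate of each row's norm is an idea of \citet{heinrich}. We combine these with thresholding in the spirit of \citet{donoho} and with local polynomials, which \citet{lee} have used for kernel bandits. Work on nested simulation has estimated the VaR of a single decision by multilevel \citep{giles} and kernel \citep{wang} methods, without considering regret. Our lower bounds build on the hidden bumps of \citet{scarlett} and on the use of random priors for nonsmooth functionals, as in \citet{lepski}.

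\section{Problem Statement and Background}

Let $d_x,d_z\ge1$ and $\dx=[0,1]^{d_x}$. Let $\Z$ have distribution $P$ with support $\dz\subset[0,1]^{d_z}$. The VaR of a random variable $Y$ at level $\alpha\in(0,1)$ is $V_\alpha(Y)\triangleq\inf\{\omega:P(Y\le\omega)\ge\alpha\}$. It is monotone in $Y$, it commutes with adding constants, and it satisfies
\begin{equation}
P(Y\le\omega)\ge\alpha\iff\omega\ge V_\alpha(Y),\qquad
P\big(V_{\alpha-\kappa}(Y)<Y<V_{\alpha+\kappa}(Y)\big)\le2\kappa .
\label{eq:quant}
\end{equation}
We fix $\alpha$ and write $v(\x)\triangleq V_\alpha(f(\x,\Z))$ and $\kappa_0\triangleq\min\{\alpha,1-\alpha\}/2$.

Unless stated otherwise, $k$ is the Mat\'ern-$\nu$ kernel on $[0,1]^d$ with unit variance, a fixed length-scale, and $\nu>0$. Its RKHS consists of the restrictions of functions in the Sobolev space $H^s(\mathbb{R}^d)$, where $s\triangleq\nu+d/2$. The norm $\|f\|_k$ is equivalent to the least $H^s$ norm of an extension of $f$ \citep[Chapter 10]{wendland}. We assume $\|f\|_k\le B$, which implies $|f|\le B$.

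In iteration $t$, the algorithm picks $(\x_t,\z_t)\in\dx\times\dz$. It observes $f(\x_t,\z_t)$ plus independent $\mathcal N(0,\sigma_n^2)$ noise, where $\sigma_n>0$. It knows $P,\alpha,k,B,\sigma_n$ and the horizon $T\ge2$, and it may be randomized. Its regret is
\[
R_T\triangleq\sum_{t=1}^T\Big(\max_{\x\in\dx}v(\x)-v(\x_t)\Big).
\]
We use two conditions.
\begin{itemize}
\item[(C1)] $P$ has a Lebesgue density bounded by $\rho$.
\item[(C2)] $V_{\alpha+\kappa}(f(\x,\Z))-V_{\alpha-\kappa}(f(\x,\Z))\le L\kappa$ for all $\x\in\dx$ and $\kappa\in[0,\kappa_0]$.
\end{itemize}
Condition (C2) is a form of the usual requirement in quantile estimation that the density be bounded below near the quantile. It allows $f(\x,\Z)$ to have atoms.

\begin{definition}[Regular distribution]
$P$ is \emph{regular} if it has a density with values in $[\underline\rho,\rho]$ on all of $[0,1]^{d_z}$, for some $0<\underline\rho\le\rho<\infty$.
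\end{definition}

Uniform and truncated Gaussian distributions are regular. The next lemma is proved in Appendix~\ref{app:auto}. Its hypothesis $2\nu+d_z>3$ holds whenever $\nu>1$ or $d_z\ge3$.

\begin{lemma}\label{lem:auto}
If $P$ is regular and $2\nu+d_z>3$, there is an $L$ such that every $f$ with $\|f\|_k\le B$ satisfies (C2).
\end{lemma}

Throughout, $C,c>0$ denote constants that may change from line to line. They depend only on $k$, $d_x$, $d_z$, $\alpha$, $B$, $\sigma_n$, $\rho$, $\underline\rho$, and $L$. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of logarithms. We will often use
\begin{equation}
\frac1{\theta_1}=2+\frac d\nu,\qquad
\frac1{\theta_2}=3+\frac{3d_x}{2\nu+d_z},\qquad
\frac1{\theta_3}=2+\frac{4d}{2\nu+d+d_z}.
\label{eq:inv}
\end{equation}
If $\nu<d_z$, then $2\nu+d_z>3\nu$ and $2\nu+d+d_z>4\nu$, so \eqref{eq:inv} gives $\theta_2,\theta_3>\theta_1$. Clearing denominators in \eqref{eq:inv} also gives
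\begin{equation}
\theta_3<\theta_2\iff 2(d_z-\nu)(2\nu+d_z)>3d_xd .
\label{eq:third}
\end{equation}

\section{BO of VaR by Multilevel Elimination}\label{sec:upper}

\subsection{Elimination and the $\sqrt{T\gamma_T}$ Benchmark}

The RKHS ball is uniformly H\"older continuous. Hence there is a grid $\mathcal X\subset\dx$ of size at most $T^C$, not depending on $f$, with $\max_{\mathcal X}v\ge\max_{\dx}v-1/T$. We start from $\A_1=\mathcal X$. Phase $i$ makes queries in $\A_i\times\dz$, computes an interval $[l(\x),u(\x)]$ for each $\x\in\A_i$, and sets
\begin{equation}
\A_{i+1}\triangleq\Big\{\x\in\A_i:u(\x)\ge\max_{\x'\in\A_i}l(\x')\Big\}.
\label{eq:elim}
\end{equation}
If this set is empty, we keep $\A_i$. The procedure stops after $T$ queries.

Suppose that all intervals so far contain $v(\x)$, and that those of phase $i$ have width at most $W_i$. Then a maximizer $\x^\circ$ of $v$ on $\mathcal X$ has not been removed. Every $\x\in\A_{i+1}$ therefore satisfies
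\begin{equation}
v(\x)\ge u(\x)-W_i\ge l(\x^\circ)-W_i\ge v(\x^\circ)-2W_i .
\label{eq:survive}
\end{equation}

Combining the sampling rule of \citet{li} with the confidence bound of \citet{nguyen} gives the following benchmark. The argument is routine, and we include it in Appendix~\ref{app:bench} for completeness.

\begin{proposition}\label{prop:bench}
For the Mat\'ern or squared exponential kernel, any $P$, and any $\delta\in(0,1)$, there is an algorithm with $R_T\le C\sqrt{T\gamma_T\log(T/\delta)}$ with probability $\ge1-\delta$ whenever $\|f\|_k\le B$. For the Mat\'ern kernel, this is at most $CT^{1-\theta_1}\sqrt{\log(T/\delta)}$.
\end{proposition}

This algorithm learns $f$ uniformly on $\A_i\times\dz$. The following informal example suggests when that is wasteful.

\begin{example}
The narrowest bump of height $\epsilon$ in the RKHS ball has width about $\epsilon^{1/\nu}$. A uniform confidence bound of width $\epsilon$ must rule out such a bump at every location. Under (C1), however, $\Z$ hits the bump with probability $O(\epsilon^{d_z/\nu})$. Under (C2), the bump then moves VaR by $O(\epsilon^{d_z/\nu})$. This is much smaller than $\epsilon$ if $\nu<d_z$, so the bump need not be found.
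\end{example}

\subsection{A Multilevel Approximation of $f$}\label{sec:approx}

Assume (C1), and fix a nonempty finite set $\A\subset\dx$. Let $S\triangleq\A\times\dz$. A \emph{cell} of level $j$ is a product $Q=I\times K$ of dyadic cubes $I\subset[0,1]^{d_x}$ and $K\subset[0,1]^{d_z}$ of side $2^{-j}$. Boundaries are assigned so that the levels form nested partitions. Let $\Pi$ be the space of polynomials on $\mathbb{R}^d$ of degree less than $\lceil s\rceil$. Define $D\triangleq\dim\Pi$ and $e_Q\triangleq\inf_{\pi\in\Pi}\sup_Q|f-\pi|$. We need two standard facts, proved in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
(a) There is a constant $C_0$, depending only on $k$ and $B$, such that $\sum_{Q\text{ of level }j}e_Q^2\le C_02^{-2\nu j}$ for all $j\ge0$.

(b) Each cell $Q$ meeting $S$ has at most $D$ \emph{nodes} $\p_{Q,i}\in Q\cap S$ and polynomials $\phi_{Q,i}$, not depending on $f$, with the following property. On $Q\cap S$, we have $|\phi_{Q,i}|\le2$, and $\pi=\sum_i\pi(\p_{Q,i})\phi_{Q,i}$ for all $\pi\in\Pi$.
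\end{lemma}

Since the nodes lie in $S$, we never query an eliminated $\x$ or a $\z$ outside the support.

Let $\epsilon\in(0,\kappa_0/2]$ and $\delta\in(0,1)$. Let $J$ be the least positive integer with
\begin{equation}
\rho C_0(18DJ)^2\,2^{-(2\nu+d_z)J}\le\epsilon^3/2,
\label{eq:J}
\end{equation}
and set
\begin{gather*}
j_0\triangleq\min\Big\{J,\Big\lceil\frac{4\log_2(1/\epsilon)}{2\nu+d+d_z}\Big\rceil\Big\},\qquad
\eta\triangleq\frac{\epsilon}{18DJ},\qquad \tau\triangleq\frac{\epsilon}{2J},\\
\mathcal W\triangleq\epsilon\mathbb{Z}\cap[-B-2\epsilon,B+2\epsilon],\qquad
\lambda\triangleq\log\frac{4(D2^{Jd}+J|\A||\mathcal W|)}{\delta}.
\end{gather*}
To \emph{open} a cell $Q$ of level $j$ is to query each of its nodes $\lceil2\sigma_n^2\lambda/\eta^2\rceil$ times and record the averages $\bar y_{Q,i}$. A cell is opened at most once. This defines $\hat f_j\triangleq\sum_i\bar y_{Q,i}\phi_{Q,i}$ on $Q\cap S$.

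For the analysis, we draw in advance a \emph{table} of these averages for all cells of levels $j_0,\dots,J$ that meet $S$. Opening a cell reveals its entries. This does not change the law of the algorithm, and it defines each $\hat f_j$ on all of $S$. Let $\mathcal E$ be the event that $|\bar y_{Q,i}-f(\p_{Q,i})|\le\eta$ for every entry.

\begin{definition}[Flagged cells]
A cell $Q$ of level $j\in(j_0,J]$ meeting $S$ is \emph{flagged} if $\sup_{Q\cap S}|\hat f_j-\hat f_{j-1}|>12D\eta$. Let $g_{j_0}\triangleq\hat f_{j_0}$. For $j>j_0$, let $g_j$ equal $\hat f_j$ on the flagged cells of level $j$ and $g_{j-1}$ elsewhere on $S$. For a cube $I$ of level $j$ meeting $\A$, let $m_I$ be the sum of $P(K)$ over the flagged cells $I\times K$.
\end{definition}

For $\x\in\A\cap I$, the values $g_j(\x,\Z)$ and $g_{j-1}(\x,\Z)$ differ with probability at most $m_I$. The next lemma, proved in Appendix~\ref{app:flag}, bounds the \emph{sum} of these probabilities over $I$.

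\begin{lemma}\label{lem:flag}
On $\mathcal E$, the following hold.

(a) $P(|g_J(\x,\Z)-f(\x,\Z)|>\epsilon)\le\epsilon/2$ for every $\x\in\A$.

(b) $\sum_{I\text{ of level }j}m_I\le C\eta^{-2}2^{-(2\nu+d_z)j}$ for every $j\in(j_0,J]$.
\end{lemma}

\subsection{A Multilevel Confidence Bound of VaR and the Query Selection Strategy}

Algorithm~\ref{alg} estimates the distribution function of $g_J(\x,\Z)$ by a telescoping sum. To \emph{probe} $(I,\z)$, where $I$ has level $j$, is to open the level-$j$ cell containing $I\times\{\z\}$ together with its ancestors of level at least $j_0$. A probe reveals whether that cell is flagged. It also reveals $g_j(\x,\z)$ and $g_{j-1}(\x,\z)$ for all $\x\in\A\cap I$.

\begin{algorithm}[ht]
\caption{Multilevel confidence bound of VaR}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\A$, $\epsilon$, $\delta$
\STATE Open all cells of level $j_0$ that meet $S$
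\FOR{$j=j_0+1,\dots,J$ and each cube $I$ of level $j$ that meets $\A$}
\STATE Probe $(I,\z)$ for $\lceil6\lambda/\tau\rceil$ fresh samples $\z\sim P$, and let $\hat m_I$ be the flagged fraction
\STATE Set $n_I=\lceil8\lambda(2\hat m_I+\tau)/\tau^2\rceil$, and probe $(I,\z)$ for $n_I$ fresh samples $\z\sim P$
\STATE For $\x\in\A\cap I$ and $\omega\in\mathcal W$, let $\hat\Delta_j(\x,\omega)$ be the average over these $n_I$ samples of $\mathbb{I}\{g_j(\x,\z)\le\omega\}-\mathbb{I}\{g_{j-1}(\x,\z)\le\omega\}$
\ENDFOR
\STATE Set $\hat F(\x,\omega)=P(g_{j_0}(\x,\Z)\le\omega)+\sum_{j=j_0+1}^J\hat\Delta_j(\x,\omega)$
\STATE Set $l(\x)=\max\{\omega\in\mathcal W:\hat F(\x,\omega)<\alpha-\epsilon\}-\epsilon$, where $\max\emptyset=-\infty$
\STATE Set $u(\x)=\min\{\omega\in\mathcal W:\hat F(\x,\omega)\ge\alpha+\epsilon\}+\epsilon$, where $\min\emptyset=\infty$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:conf}
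Assume (C1). With probability $\ge1-\delta$, Algorithm~\ref{alg} makes at most
\[
C\big(\epsilon^{-1/\theta_2}+\epsilon^{-1/\theta_3}\big)\log^C\!\big(|\A|/(\epsilon\delta)\big)
\]
queries, and for all $\x\in\A$,
\[
V_{\alpha-2\epsilon}(f(\x,\Z))-3\epsilon\le l(\x)\le v(\x)\le u(\x)\le V_{\alpha+2\epsilon}(f(\x,\Z))+3\epsilon .
\]
\end{lemma}

Appendix~\ref{app:conf} contains the proof. The interval is valid without (C2), which serves only to control its width. In particular, $L$ need not be known.

\textbf{Upper Bound on Regret.} Our algorithm, \emph{multilevel VaR elimination} (MVE), applies \eqref{eq:elim} to the intervals of Algorithm~\ref{alg}. In phase $i$, the inputs are $\A_i$, $\epsilon_i\triangleq2^{-i}\kappa_0$, and $2^{-i}\delta$.

\begin{theorem}[Regret of MVE]\label{thm:upper}
Assume $\|f\|_k\le B$, (C1), and (C2). With probability $\ge1-\delta$, MVE has
\[
R_T\le C\,T^{1-\min\{\theta_2,\theta_3\}}\log^C(T/\delta).
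\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Taking $\delta=1/T$ gives the same rate for $\E R_T$, since $R_T\le2BT$.

\section{Lower Bounds and the Minimax Regret}\label{sec:lower}

\subsection{Lower Bounds on Regret}

Our hard functions contain a flat region at the height of the quantile, and they cross that height elsewhere with a fixed slope. Raising a part of the flat region of probability $C\epsilon$ by $\epsilon$ then raises VaR by $\epsilon$. In the first two regimes, this part is a single hidden bump. In the third, every $\x$ has many random bumps, and the good decisions have slightly more of them.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $B,L>0$. In each case below, for all sufficiently large $T$ and every algorithm, the stated bound holds for some $f$ that satisfies $\|f\|_k\le B$ and (C2).

(a) If $\nu\ge d_z$ and $P$ is any regular distribution, then $\E R_T\ge cT^{1-\theta_1}$.

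(b) If $\nu<d_z$ and $P$ is any regular distribution, then $\E R_T\ge cT^{1-\theta_2}$.

(c) If $\nu<d_z$, $\theta_3<\theta_2$, and $P=P_\circ$, then $\E R_T\ge cT^{1-\theta_3}(\log T)^{-s}$. Here $P_\circ$ is a distribution with density at most $2$ that depends only on $d_z$ and $\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Remark~\ref{rem:gap} there shows that (C2) cannot be dropped from Theorem~\ref{thm:upper}.

\subsection{The Minimax Regret}

\begin{theorem}[Minimax regret]\label{thm:main}
For all $\nu>0$, $d_x,d_z\ge1$, $\alpha\in(0,1)$, $B,L,\sigma_n>0$, and $\rho\ge2$,
\[
\sup_{P:\ \text{(C1)}}\ \ \inf_{\text{algorithms}}\ \ \sup_{f:\ \|f\|_k\le B,\ \text{(C2)}}\E R_T=\widetilde\Theta\big(T^{1-\theta_*}\big).
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:bench} if $\nu\ge d_z$ and Theorem~\ref{thm:upper} otherwise, both with $\delta=1/T$. The lower bound is Theorem~\ref{thm:lower}, with $P$ uniform in cases (a) and (b).
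\end{proof}

We can also fix the distribution and let $f$ range over the whole RKHS ball.

\begin{corollary}\label{cor:regular}
Let $P$ be regular, and let $\mathcal R_T\triangleq\inf_{\text{algorithms}}\sup_{\|f\|_k\le B}\E R_T$. For all sufficiently large $T$, the following hold.

(a) If $\nu\ge d_z$, then $cT^{1-\theta_1}\le\mathcal R_T\le CT^{1-\theta_1}\sqrt{\log T}$.

(b) If $\nu<d_z$ and $2\nu+d_z>3$, then $cT^{1-\theta_2}\le\mathcal R_T\le CT^{1-\theta_*}\log^CT$. The two exponents agree whenever $d_z\le2d_x$.

Thus, when $2\nu+d_z>3$, we have $\mathcal R_T=\widetilde\Theta(\sqrt{T\gamma_T})$ if and only if $\nu\ge d_z$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:auto}, Proposition~\ref{prop:bench}, and Theorems~\ref{thm:upper} and~\ref{thm:lower}. The factors $2(d_z-\nu)$ and $2\nu+d_z$ in \eqref{eq:third} sum to $3d_z$, so their product is at most $9d_z^2/4$. This is at most $3d_xd$ if $d_z\le2d_x$, and then $\theta_2\le\theta_3$.
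\end{proof}

\section{Conclusion}

We have determined the minimax regret of BO of VaR with Mat\'ern kernels under (C1) and (C2), up to logarithmic factors. It falls polynomially below $\sqrt{T\gamma_T}$ as soon as the dimension of the environment exceeds the smoothness $\nu$. For a \emph{prescribed} regular distribution with $\nu<d_z$, Corollary~\ref{cor:regular} leaves the exact exponent open in two cases: $\theta_3<\theta_2$, and $2\nu+d_z\le3$. For the squared exponential kernel, where V-UCB already has regret $\widetilde O(\sqrt T)$, we obtain only Proposition~\ref{prop:bench}. Our constants grow quickly with the dimension, and we make no claim about the practical performance of MVE.

\appendix

\section{Proof of Lemma~\ref{lem:auto}}\label{app:auto}

Extend $f$ to $\mathbb{R}^d$ with $H^s$ norm at most $C$, fix $\x$, and let $g=f(\x,\cdot)$. By the trace theorem, $\|g\|_{H^{s'}(\mathbb{R}^{d_z})}\le C$ uniformly in $\x$, where $s'=s-d_x/2=\nu+d_z/2>3/2$.

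Let $M_i(\z_{-i})$ be the Lipschitz constant of $g$ in the $i$-th coordinate when the other coordinates equal $\z_{-i}$. Since $s'>3/2$, the $H^{s'}(\mathbb{R})$ norm controls the Lipschitz constant. Plancherel's theorem then gives
\begin{equation}
\int M_i^2\,\mathrm{d}\z_{-i}\le C\int\|g(\cdot,\z_{-i})\|^2_{H^{s'}(\mathbb{R})}\,\mathrm{d}\z_{-i}\le C\|g\|_{H^{s'}}^2\le C .
\label{eq:lines}
\end{equation}

Let $\kappa\le\kappa_0$ and $\omega_\pm=V_{\alpha\pm\kappa}(g(\Z))$. Let $G=\{\z\in[0,1]^{d_z}:\omega_-<g(\z)<\omega_+\}$. By \eqref{eq:quant}, $G$ has volume at most $2\kappa/\underline\rho$. Also, $P(g\le\omega_-)\ge\alpha-\kappa\ge\kappa_0$ and $P(g\ge\omega_+)\ge1-\alpha-\kappa\ge\kappa_0$.

Draw $U,U'$ independently and uniformly from $[0,1]^{d_z}$. With probability at least $c_1\triangleq(\kappa_0/\rho)^2$, we have $g(U)\le\omega_-$ and $g(U')\ge\omega_+$. Join $U$ to $U'$ by changing one coordinate at a time. The $i$-th segment of this path lies on an axis-parallel line $\Gamma_i$ whose other coordinates are uniformly distributed.

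By \eqref{eq:lines} and Markov's inequality, there is a constant $M$ such that $g$ is $M$-Lipschitz on every $\Gamma_i$ with probability at least $1-c_1/2$. Both events hold with probability at least $c_1/2$. When they do, the path spends length at least $(\omega_+-\omega_-)/M$ in $G$. The expected length of $G\cap\Gamma_i$ equals the volume of $G$. Therefore
\[
\frac{c_1}{2}\cdot\frac{\omega_+-\omega_-}{M}\le d_z\cdot\frac{2\kappa}{\underline\rho},
\]
which is (C2) with $L=4Md_z/(c_1\underline\rho)$. \qed

\section{Proof of Proposition~\ref{prop:bench}}\label{app:bench}

By H\"older continuity, we can round $\Z$ to a variable $\bar\Z$ in a set $\mathcal Z\subset\dz$ of size at most $T^C$, such that $|f(\x,\Z)-f(\x,\bar\Z)|\le1/T$. Then $\bar v(\x)\triangleq V_\alpha(f(\x,\bar\Z))$ is within $1/T$ of $v(\x)$.

Phase $i$ restarts from the GP prior and makes $2^i$ queries. Each query maximizes the current posterior variance over $\A_i\times\mathcal Z$. Let $\mu$ and $\varsigma^2$ be the posterior mean and variance at the end of a completed phase. The variances at the successive queries sum to at most $2\gamma_T/\log(1+\sigma_n^{-2})$ \citep[Lemmas 5.3 and 5.4]{srinivas}. Posterior variances do not increase, so $\varsigma^2\le C\gamma_T2^{-i}$ on $\A_i\times\mathcal Z$.

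The queries of a phase do not depend on the noise in that phase. For such a design and each fixed point, $|f-\mu|\le b\varsigma$ with probability $\ge1-2e^{-\lambda'}$, where $b=B+\sqrt{2\lambda'}$ \citep[Theorem 1]{vakili}. Take $\lambda'=\log(2T|\mathcal X||\mathcal Z|/\delta)$. The inequality then holds at all grid points in all completed phases with probability $\ge1-\delta$.

Following \citet[Lemma 2]{nguyen}, let $l(\x)$ and $u(\x)$ be the VaRs of $(\mu-b\varsigma)(\x,\bar\Z)$ and $(\mu+b\varsigma)(\x,\bar\Z)$. They enclose $\bar v(\x)$ and differ by at most $W_i=C\sqrt{\lambda'\gamma_T2^{-i}}$. Applying \eqref{eq:survive} to $\bar v$ gives
\[
R_T\le4B+3+\sum_{i:\,2^i\le T}2^{i+1}\cdot2W_i\le C\sqrt{T\gamma_T\log(T/\delta)}.
\]
For the Mat\'ern kernel, $\gamma_T\le CT^{d/(2\nu+d)}$ \citep[Corollary 7]{janz}. \qed

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

(a) Let $|\cdot|_{H^s(Q)}$ denote the Sobolev seminorm of order $s$, in its Slobodeckij double-integral form if $s$ is not an integer. On the unit cube, the Bramble--Hilbert lemma states that $\inf_{\pi\in\Pi}\|g-\pi\|_{H^s}\le C|g|_{H^s}$, for both integer and fractional $s$ \citep{dupont}. Since $s>d/2$, the $H^s$ norm controls the supremum norm. Rescaling to a cell of level $j$ gives $e_Q\le C2^{-j(s-d/2)}|f|_{H^s(Q)}$. The cells are disjoint, so $\sum_Q|f|^2_{H^s(Q)}\le|f|^2_{H^s([0,1]^d)}\le CB^2$. The claim follows because $s-d/2=\nu$.

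(b) Choose $\pi_1,\dots,\pi_{D'}\in\Pi$ whose restrictions form a basis of $\Pi|_{Q\cap S}$. The supremum of $|\det(\pi_a(\p_i))_{a,i}|$ over $\p_1,\dots,\p_{D'}\in Q\cap S$ is finite and positive. Choose nodes that attain at least half of it. Let $\phi_{Q,i}(\p)$ be the determinant with the $i$-th node replaced by $\p$, divided by the determinant at the nodes. Then $|\phi_{Q,i}|\le2$ on $Q\cap S$, and the identity for $\pi$ is Cramer's rule. \qed

\section{Proof of Lemma~\ref{lem:flag}}\label{app:flag}

Let $Q$ be a cell of level $j$, and apply Lemma~\ref{lem:poly}(b) to a best polynomial approximation of $f$ on $Q$. On $\mathcal E$, this gives
\begin{equation}
|\hat f_j-f|\le(1+2D)e_Q+2D\eta\le3D(e_Q+\eta)\quad\text{on }Q\cap S.
\label{eq:local}
\end{equation}

(a) On a flagged cell, $g_j=\hat f_j$. On any other cell, $|g_j-\hat f_j|\le|g_{j-1}-\hat f_{j-1}|+12D\eta$. By induction, $|g_J-\hat f_J|\le12DJ\eta$ on $S$. If $(\x,\z)\in S$ lies in a level-$J$ cell with $e_Q\le\eta$, then \eqref{eq:local} yields
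\[
|g_J(\x,\z)-f(\x,\z)|\le12DJ\eta+6D\eta\le\epsilon.
\]
By Lemma~\ref{lem:poly}(a), at most $C_02^{-2\nu J}\eta^{-2}$ cells of level $J$ have $e_Q>\eta$. Each contains $(\x,\Z)$ with probability at most $\rho2^{-Jd_z}$. By \eqref{eq:J}, the total probability is at most $\epsilon/2$.

(b) Let $Q'$ be the parent of $Q$. Since $e_Q\le e_{Q'}$, \eqref{eq:local} gives $|\hat f_j-\hat f_{j-1}|\le6D(e_{Q'}+\eta)$ on $Q\cap S$. Thus $Q$ can be flagged only if $e_{Q'}>\eta$. By Lemma~\ref{lem:poly}(a), at most $2^dC_02^{-2\nu(j-1)}\eta^{-2}$ cells of level $j$ are flagged. Each contributes at most $\rho2^{-jd_z}$ to $\sum_Im_I$. \qed

\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

We use Bernstein's inequality in the following form. Consider $n$ i.i.d.\ variables in $[-1,1]$ with second moment at most $m$. With probability $\ge1-2e^{-\lambda}$, their average differs from their mean by at most
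\begin{equation}
\sqrt{2m\lambda/n}+2\lambda/n .
\label{eq:bern}
\end{equation}

\textbf{The good event.} The table has at most $2D2^{Jd}$ entries. By the Gaussian tail bound, each has error larger than $\eta$ with probability at most $2e^{-\lambda}$.

Condition on the table, so that the flags, the $g_j$, and the $m_I$ are fixed. The quantity \eqref{eq:bern} is at most $m/2+3\lambda/n$. Hence line 4 gives $|\hat m_I-m_I|\le(m_I+\tau)/2$ with probability $\ge1-2e^{-\lambda}$. In that case,
\begin{equation}
\max\{m_I,\tau\}\le2\hat m_I+\tau\le3m_I+2\tau .
\label{eq:pilot}
\end{equation}

Now condition also on the samples of line 4, which fixes $n_I$. For given $\x\in\A\cap I$ and $\omega\in\mathcal W$, the variables averaged in line 6 vanish outside flagged cells. Their second moment is therefore at most $m_I$. By \eqref{eq:bern} and \eqref{eq:pilot}, $\hat\Delta_j(\x,\omega)$ is within $\tau/2+\tau/4\le\tau$ of its mean with probability $\ge1-2e^{-\lambda}$.

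There are at most $J|\A|$ pairs $(j,I)$ and at most $J|\A||\mathcal W|$ triples $(j,\x,\omega)$. By the choice of $\lambda$, the event $\mathcal E$ and all these estimates hold together with probability $\ge1-\delta$. We assume this from now on.

\textbf{Validity and width.} The means of the $\hat\Delta_j$ telescope, so $|\hat F(\x,\omega)-P(g_J(\x,\Z)\le\omega)|\le J\tau=\epsilon/2$. Fix $\x\in\A$ and write $F(\omega)=P(f(\x,\Z)\le\omega)$. By Lemma~\ref{lem:flag}(a),
\begin{equation}
F(\omega-\epsilon)-\epsilon\le\hat F(\x,\omega)\le F(\omega+\epsilon)+\epsilon\qquad\text{for all }\omega\in\mathcal W.
\label{eq:levy}
\end{equation}
Let $\omega_\pm=V_{\alpha\pm2\epsilon}(f(\x,\Z))$, and note that $\omega_\pm\in[-B,B]$.

The grid $\mathcal W$ has a point in $[\omega_++\epsilon,\omega_++2\epsilon)$. At this point $\hat F\ge\alpha+\epsilon$, by \eqref{eq:quant} and \eqref{eq:levy}. Hence $u(\x)\le\omega_++3\epsilon$. The grid also has a point in $[\omega_--2\epsilon,\omega_--\epsilon)$, where $\hat F<\alpha-\epsilon$. Hence $l(\x)\ge\omega_--3\epsilon$.

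Applying \eqref{eq:levy} at $u(\x)-\epsilon$ gives $F(u(\x))\ge\alpha$. Applying it at $l(\x)+\epsilon$ gives $F(l(\x))<\alpha$. By \eqref{eq:quant}, $l(\x)\le v(\x)\le u(\x)$.

\textbf{Number of queries.} In this paragraph, $\widetilde O$ hides powers of $\log(|\A|/(\epsilon\delta))$. The minimality of $J$ in \eqref{eq:J} gives $J\le C\log(1/\epsilon)$ and $2^J=\widetilde O(\epsilon^{-3/(2\nu+d_z)})$. Thus $\lambda=\widetilde O(1)$, and both $1/\eta$ and $1/\tau$ are $\widetilde O(1/\epsilon)$.

Line 2 opens at most $2^{j_0d}\le C\epsilon^{-4d/(2\nu+d+d_z)}$ cells. If $j_0=J$, there are no probes. Otherwise, $2^{-j_0}\le\epsilon^{4/(2\nu+d+d_z)}$. By \eqref{eq:pilot} and Lemma~\ref{lem:flag}(b), the number of probes is then at most
\begin{align*}
C\lambda\sum_{j=j_0+1}^J\sum_I\Big(\frac1\tau+\frac{m_I}{\tau^2}\Big)
&\le C\lambda\Big(\frac{2^{Jd_x}}{\tau}+\frac{2^{-(2\nu+d_z)j_0}}{\eta^2\tau^2}\Big)\\
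&=\widetilde O\Big(\epsilon^{-1-3d_x/(2\nu+d_z)}+\epsilon^{-4d/(2\nu+d+d_z)}\Big).
\end{align*}
Each probe opens at most $J+1$ cells, and each cell takes $\widetilde O(\epsilon^{-2})$ queries. The claim follows from \eqref{eq:inv}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\theta=\min\{\theta_2,\theta_3\}$. For the analysis, let MVE run forever and count only its first $T$ queries. Apply Lemma~\ref{lem:conf} to each phase, conditionally on the earlier phases. Its conclusions hold in all phases with probability $\ge1-\delta$.

By (C2), the intervals of phase $i$ have width at most $(2L+6)\epsilon_i$. By \eqref{eq:survive}, each query in phase $i\ge2$ has regret at most $C\epsilon_i+1/T$. The same holds for $i=1$ because $|v|\le B$. The terms $1/T$ add up to at most $1$.

The phases with $\epsilon_i<T^{-\theta}$ contribute at most $CT^{1-\theta}$ in total. There are $O(\log T)$ other phases, and in each of them the logarithm in Lemma~\ref{lem:conf} is at most $C\log(T/\delta)$. Each therefore contributes at most
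\[
C\epsilon_i^{1-1/\theta}\log^C(T/\delta)\le CT^{1-\theta}\log^C(T/\delta).
\]
Summing over the phases proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $N_I$ be the number of $t\le T$ with $\x_t\in I$. Let $N_Q$ be the number with $(\x_t,\z_t)\in Q$. The \emph{transcript} is the sequence of all queries and observations.

\subsection{The Common Construction}\label{app:common}

\textbf{Bumps.} For a cube $K$ of side $w$ and $b\in(0,1/4]$, let $\psi_{K,b}$ be a smooth function with values in $[0,1]$, supported in the interior of $K$. We take it to equal $1$ on the \emph{core} of $K$, the points of $K$ at distance at least $bw$ from its boundary. Its derivatives of order $i\le\lceil s\rceil$ can be taken to be bounded by $C(bw)^{-i}$. Write $\psi_K=\psi_{K,1/4}$.

Suppose that a smooth $\Psi$ on $\mathbb{R}^d$ has support of volume at most $\mu$. Suppose also that its derivatives of each order $0\le i\le\lceil s\rceil$ are bounded by $C\ell^{-i}$, where $\ell\le1$. Then $\|\Psi\|_{L^2}^2\le C\mu$ and $\|\Psi\|^2_{H^{\lceil s\rceil}}\le C\mu\ell^{-2\lceil s\rceil}$. H\"older's inequality on the Fourier side gives
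\begin{equation}
\|\Psi\|_k^2\le C\mu\,\ell^{-2s}.
\label{eq:norm}
\end{equation}

\textbf{Hard functions.} Fix $r\in(0,1/2)$ and let $H=[0,r]\times[0,1]^{d_z-1}$. Suppose that the density of $P$ is at most $\rho$ everywhere and at least $\underline\rho>0$ on $[0,1]^{d_z}\setminus H$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,r]$ and to $1$ on $[2r,1]$. For $a\in[2r,1)$, define
\[
h(z_1)\triangleq c_h\,\chi(z_1)(z_1-a).
\]
Choose $c_h>0$, independently of $a$, so small that $\mathrm{Lip}(h)\le L\underline\rho/2$ and that $\|h\|_k\le B/2$ as a function on $[0,1]^d$. We consider functions
\[
f(\x,\z)=h(z_1)+\epsilon\Psi(\x,\z),
\]
where $0<\epsilon\le h(1)$, $0\le\Psi\le1$, and $\Psi=0$ for $\z\notin H$.

Every such $f$ satisfies (C2). Indeed, its values lie in the interval $h([r,1])$, which contains $[0,\epsilon]$. For $\omega<\omega'$ in this interval, the region outside $H$ alone gives
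\[
P(\omega<f(\x,\Z)<\omega')\ge\underline\rho\,(\omega'-\omega)/\mathrm{Lip}(h)\ge2(\omega'-\omega)/L .
\]
Condition (C2) now follows from \eqref{eq:quant}.

For fixed $\x$, we have
\[
\{f\le0\}=\{z_1\le a\}\setminus\{\Psi>0\},\qquad
\{f<\epsilon\}=\{z_1<a+\epsilon/c_h\}\setminus\{\Psi=1\}.
\]
Put $\zeta\triangleq P(Z_1\le a)-\alpha$ and $C_1\triangleq2\rho/c_h$. Since $P(a<Z_1<a+\epsilon/c_h)<C_1\epsilon$, we obtain
\begin{equation}
\begin{aligned}
P(\Psi(\x,\Z)>0)\le\zeta&\ \Longrightarrow\ v(\x)\le0,\\
P(\Psi(\x,\Z)=1)\ge\zeta+C_1\epsilon&\ \Longrightarrow\ v(\x)\ge\epsilon .
\end{aligned}
\label{eq:switch}
\end{equation}

\subsection{Cases (a) and (b)}\label{app:ab}

Choose $a$ with $P(Z_1\le a)=\alpha$, so that $\zeta=0$, and let $r=a/2$. For a large constant $C_2$ and small $\epsilon$, define
\[
(w_x,w_z,\theta)\triangleq\begin{cases}
\big(C_2\epsilon^{1/\nu},\ C_2\epsilon^{1/\nu},\ \theta_1\big)&\text{in case (a)},\\
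\big(C_2\epsilon^{3/(2\nu+d_z)},\ C_2\epsilon^{1/d_z},\ \theta_2\big)&\text{in case (b)}.
\end{cases}
\]
In both cases, $w_x\le w_z$ and $w_z^{d_z}\ge C_2^{d_z}\epsilon$. Place $M_x\ge cw_x^{-d_x}$ disjoint cubes $I$ of side $w_x$ in $\dx$. Place $M_z\ge cw_z^{-d_z}$ disjoint cubes $K$ of side $w_z$ in $H$. Let $f_{I,K}=h+\epsilon\psi_I(\x)\psi_K(\z)$. By \eqref{eq:norm},
\[
\|\epsilon\psi_I\psi_K\|_k^2\le C\epsilon^2w_x^{-2\nu-d_z}w_z^{d_z}=C\,C_2^{-2\nu},
\]
where $C$ does not depend on $C_2$. The core of $K$ has probability at least $\underline\rho(C_2/2)^{d_z}\epsilon$. Fix $C_2$ so large that $\|f_{I,K}\|_k\le B$ and that this probability is at least $C_1\epsilon$. By \eqref{eq:switch}, $v\ge\epsilon$ on the core of $I$ and $v\le0$ outside $I$. Hence $R_T\ge\epsilon(T-N_I)$ under $f_{I,K}$.

Let $\mathbb{P}_h$ and $\mathbb{P}_{I,K}$ be the laws of the transcript under $h$ and $f_{I,K}$. The chain rule gives $\KL(\mathbb{P}_h\|\mathbb{P}_{I,K})\le\epsilon^2\E_hN_{I\times K}/(2\sigma_n^2)$. By \eqref{eq:inv}, the average of this divergence over $(I,K)$ is at most
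\[
\frac{T\epsilon^2}{2\sigma_n^2M_xM_z}\le CT\epsilon^{1/\theta}.
\]
Take $\epsilon=cT^{-\theta}$, with $c$ so small that the right side is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. The average of $\E_{I,K}N_I$ is then at most $T/M_x+T/4$, which is at most $T/2$ for large $T$. Some $f_{I,K}$ therefore has $\E R_T\ge\epsilon T/2$. \qed

\begin{remark}\label{rem:gap}
Let $P$ have density $1$ on $\{z_1\le\alpha\}$, density $2$ on $\{z_1\ge(1+\alpha)/2\}$, and density $0$ elsewhere. Take $a=\alpha$, and require of $c_h$ only that $\|h\|_k\le B/2$. For small $\epsilon$, we have $P(a<Z_1<a+\epsilon/c_h)=0$. Thus $P(\Psi(\x,\Z)=1)>0$ already implies $v(\x)\ge\epsilon$. The widths of case (a) then work for every $\nu$ and give $\E R_T\ge cT^{1-\theta_1}$. So (C1) alone allows no polynomial improvement of Proposition~\ref{prop:bench}.
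\end{remark}

\subsection{Case (c)}

Since $2\nu+d_z<3d$, \eqref{eq:third} implies $2(d_z-\nu)>d_x$. Hence $\beta\triangleq2\nu+d+d_z$ satisfies
\begin{equation}
2d_z<\beta<4d_z .
\label{eq:beta}
\end{equation}

\textbf{The distribution.} Let $r$ be the largest integer power of $2$ with $r\le\kappa_0/2$, and let $b_j=r/(8d_zj^2)$. Remove from $H$ every point that, for some $j\ge1$, has a coordinate at distance less than $b_j2^{-j}$ from $2^{-j}\mathbb{Z}$. The removed volume is at most $2d_z\sum_jb_j\le r/2$. Let $P_\circ$ be uniform on the rest of $[0,1]^{d_z}$.

Its density is at most $2$ everywhere and at least $1$ outside $H$. So Appendix~\ref{app:common} applies with $\rho=2$ and $\underline\rho=1$. Moreover, $p_H\triangleq P_\circ(H)\ge r/2$. For every dyadic cube $K\subset H$ of level $j$, the function $\psi_{K,b_j}$ equals the indicator of $K$ almost surely under $P_\circ$.

\textbf{The priors.} Let $j$ be the least integer such that $w\triangleq2^{-j}$ satisfies $Tw^{d+\beta/2}\le1$. Set
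\[
\epsilon=j^{-s}w^{\beta/4},\qquad m=j^{-2}\epsilon^2w^{-d_z},\qquad m'=m+(C_1+2)\epsilon/p_H .
\]
Since $\theta_3=\beta/(2\beta+4d)$, we have $\epsilon\asymp T^{-\theta_3}(\log T)^{-s}$. By \eqref{eq:beta}, $m\to0$ and $m/\epsilon\to\infty$ as $T\to\infty$. We may therefore assume $\epsilon\le m\le m'\le2m\le1/2$.

Choose $a$ such that $\zeta=p_Hm+\epsilon$. For large $T$, the density bound gives $a\ge\alpha/2\ge2r$ and $1-a\ge\kappa_0/2$. In particular, $\epsilon\le h(1)$.

Let $I$ and $K$ range over the dyadic cubes of level $j$ that tile $\dx$ and $H$, respectively. For $\xi_{I\times K}\in\{0,1\}$, define
\[
f_\xi=h+\epsilon\sum_{I,K}\xi_{I\times K}\,\psi_I(\x)\,\psi_{K,b_j}(\z).
\]
Under \emph{prior $0$}, the $\xi_Q$ are independent Bernoulli($m$) variables. \emph{Prior $I$} is the same, except that the cells $I\times K$ have parameter $m'$. Let $\mathbb{Q}_0$ and $\mathbb{Q}_I$ be the resulting laws of the transcript.

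\textbf{A typical draw is a hard instance.} Fix $I$ and draw $\xi$ from prior $I$. By \eqref{eq:norm} and $\beta=2s+d_z$,
\[
\E\|f_\xi-h\|_k^2\le C\epsilon^2m\,(b_jw)^{-2s}\le Cj^{4s-2}\epsilon^4w^{-\beta}=Cj^{-2}.
\]
By Markov's inequality, $\|f_\xi\|_k\le B$ with probability $1-o(1)$.

For each cube $I'$, let $Y_{I'}=\sum_K\xi_{I'\times K}P_\circ(K)$. Its summands are independent and bounded by $2w^{d_z}=2\epsilon^2/(mj^2)\le2\epsilon/j^2$. Its variance is at most $2m'w^{d_z}\le4\epsilon^2/j^2$. By Bernstein's inequality, $|Y_{I'}-\E Y_{I'}|>\epsilon$ has probability at most $2e^{-j^2/10}$. There are only $2^{jd_x}$ cubes $I'$. Hence, with probability $1-o(1)$,
\[
Y_{I'}\le p_Hm+\epsilon=\zeta\quad\text{for all }I'\ne I,\qquad Y_I\ge p_Hm'-\epsilon=\zeta+C_1\epsilon .
\]
Let $\mathcal G$ be the event that these inequalities and the norm bound hold. On $\mathcal G$, the function $f_\xi$ satisfies the hypotheses of the theorem, and \eqref{eq:switch} gives $R_T\ge\epsilon(T-N_I)$.

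\textbf{The information bound.} The following lemma allows the algorithm to choose adaptively how long it spends in each cell.

\begin{lemma}\label{lem:kl}
Let $\E_0$ denote expectation under prior $0$. Then
\[
\KL(\mathbb{Q}_0\|\mathbb{Q}_I)\le\frac{2(m'-m)^2\epsilon^2}{m\,\sigma_n^2}\,\E_0N_I .
\]
\end{lemma}

\begin{proof}
Take densities with respect to the law of the transcript under $f=h$. The bumps have disjoint supports. The density under $f_\xi$ is therefore $\prod_Q\Lambda_Q^{\xi_Q}$, where $\Lambda_Q>0$ is the Gaussian likelihood ratio of the observations made in $Q$. Averaging over the product priors gives
\[
\frac{\mathrm{d}\mathbb{Q}_I}{\mathrm{d}\mathbb{Q}_0}=\prod_{K}\big(1+(m'-m)X_{I\times K}\big),\qquad X_Q\triangleq\frac{\Lambda_Q-1}{1-m+m\Lambda_Q}.
\]

Fix $Q$. Let $q_0$ and $q_1=\Lambda_Qq_0$ be the densities of the transcript under prior $0$, conditioned on $\xi_Q=0$ and on $\xi_Q=1$. Then $\mathbb{Q}_0$ has density $q=(1-m)q_0+mq_1$, and $X_Q=(q_1-q_0)/q$. It follows that $\E_0X_Q=0$. Since $q\ge m(q_0+q_1)$,
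\[
\E_0X_Q^2\le\frac1m\int\frac{(q_1-q_0)^2}{q_0+q_1}\le\frac2m\int(\sqrt{q_1}-\sqrt{q_0})^2\le\frac2m\KL(q_0\|q_1).
\]
Given $\xi_Q=0$, the observations in $Q$ have mean $h$. As $\xi_Q=0$ has probability at least $1/2$,
\[
\KL(q_0\|q_1)=\E_0[-\log\Lambda_Q\mid\xi_Q=0]\le\frac{\epsilon^2}{2\sigma_n^2}\E_0[N_Q\mid\xi_Q=0]\le\frac{\epsilon^2}{\sigma_n^2}\E_0N_Q .
\]

Finally, $(m'-m)X_Q\ge-(m'-m)/(1-m)\ge-1/2$, and $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$. Thus
\[
\KL(\mathbb{Q}_0\|\mathbb{Q}_I)\le(m'-m)^2\sum_K\E_0X_{I\times K}^2 .
\]
The lemma follows from $\sum_KN_{I\times K}\le N_I$.
\end{proof}

\textbf{Completing the proof.} There are $w^{-d_x}$ cubes $I$, and $\sum_IN_I=T$. By Lemma~\ref{lem:kl}, the average of $\KL(\mathbb{Q}_0\|\mathbb{Q}_I)$ over $I$ is at most
\[
C\,\frac{\epsilon^4}{m}\,Tw^{d_x}=Cj^{2-2s}\,Tw^{d+\beta/2}\le Cj^{2-2s}.
\]
This tends to $0$ because $s>1$.

Draw $I$ uniformly, and then draw $\xi$ from prior $I$. By Pinsker's and Jensen's inequalities, $\E N_I\le Tw^{d_x}+o(T)=o(T)$. Therefore
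\[
\E[R_T\,\mathbb{I}_{\mathcal G}]\ge\epsilon\big(T\Pr(\mathcal G)-\E N_I\big)=(1-o(1))\,\epsilon T,
\]
uniformly over algorithms. The event $\mathcal G$ depends only on $(I,\xi)$. Hence, for large $T$, some $f_\xi$ with $\|f_\xi\|_k\le B$ that satisfies (C2) has $\E R_T\ge\epsilon T/2\ge cT^{1-\theta_3}(\log T)^{-s}$. \qed

\end{document}
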